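# The Value of Pointwise Submodularity: A Separation in Non-Monotone Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first algorithms for non-monotone adaptive submodular maximization assumed that the utility is also pointwise submodular. Later work removed this assumption, sometimes at a loss in the ratio. We show that a loss can be unavoidable. Consider constraints under which all "small" items fit together and at most $r$ "large" items can be selected. With pointwise submodularity we achieve the ratio $\frac1{r+4}$. Without it, beating $\frac{1}{r+1+\sqrt{2r+1}}$ is NP-hard, and we give a policy with ratio $\frac1{r+\sqrt{2r}+3}$. The two classes of utilities therefore have different approximation thresholds for every $r\ge5$. In contrast, the assumption gives no advantage under a cardinality constraint: beating $1/e$ is NP-hard even for pointwise submodular utilities, and even with no constraint.

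## 1. Introduction

Adaptive submodularity (Golovin and Krause 2011) asks for diminishing returns in conditional expectation. Pointwise submodularity asks for diminishing returns in every realization. The first guarantees for non-monotone utilities used both properties (Gotovos et al. 2015, Amanatidis et al. 2020, Han et al. 2021). Tang (2021a) removed the second property at no loss for a cardinality constraint. Tang (2021b) removed it for knapsack and $k$-system constraints, with weaker ratios. These results compare analyses, and they leave a basic question open: does pointwise submodularity ever change the best ratio achievable in polynomial time?

We show that it does. Knapsack policies such as that of Tang (2021b) combine a best singleton with a sampled greedy run. We study the constraints behind this design, in which the small items fit together and a feasible set has at most $r$ large items. We call $r$ the *radius*. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the reciprocal of the best ratio is

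$$r+O(1)\ \text{ with pointwise submodularity},\qquad r+\sqrt{2r}+O(1)\ \text{ without it.}$$

For $r=24$, the ratio $1/28$ is achievable with the assumption, while $1/32$ cannot be beaten without it. To our knowledge, this is the first separation in approximability between the two classes. The hard instances use a constant number of knapsack constraints, depending only on $r$ and the accuracy.

We also settle the question for a cardinality constraint, where the answer is the opposite. We construct utilities with both properties for which beating $1/e$ is NP-hard. For comparison, the non-adaptive problem admits $1/2$ without constraints (Buchbinder et al. 2015) and a ratio above $0.464$ under a cardinality constraint (Aggarwal and Du 2026).

We do not determine the thresholds for a single knapsack or for a $k$-system. Table 1 summarizes the bounds.

| Source | Ratio | Constraint | Pointwise submodular? |
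|---|---|---|---|
| Gotovos et al. (2015) | $1/e$ | cardinality | Yes |
| Tang (2021a) | $1/e$ | cardinality | No |
| Amanatidis et al. (2020) | $1/9$ | knapsack | Yes |
| Tang (2021b) | $1/10$ | knapsack | No |
| Han et al. (2021) | $1/(k+2\sqrt{k+1}+2)$ | $k$-system | Yes |
| Tang (2021b) | $1/(2k+4)$ | $k$-system | No |
| Theorems 1, 2 | $1/(r+4)$; hard above $1/r$ | radius $r$ | Yes |
| Theorems 1, 2 | $1/(r+\sqrt{2r}+3)$; hard above $1/(r+1+\sqrt{2r+1})$ | radius $r$ | No |
| Theorem 3 | hard above $1/e$ | none, or cardinality | Yes |

*Table 1. Approximation ratios and hardness for non-monotone adaptive submodular utilities.*

## 2. Preliminaries

We write $x^+=\max\{x,0\}$ and use $\mathbf 1[\cdot]$ for an indicator.

### 2.1. Items and States

There is a set $E$ of $n$ items. A realization $\phi$ assigns a state to each item, and the random realization $\Phi$ has a known prior $p$. Selecting an item reveals its state. A partial realization $\psi$ records the states of a set $\mathrm{dom}(\psi)$, and $\psi\subseteq\psi'$ means that $\psi'$ extends $\psi$. We consider only partial realizations of positive probability. The utility of a set $S$ under $\phi$ is $f(S,\phi)\ge0$.

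### 2.2. Policies and Problem Formulation

A policy $\pi$ selects items one at a time, using its observations and independent coins. Its expected utility is $f_{avg}(\pi)$. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ as if nothing had been observed.

A constraint is a downward-closed family $\mathcal I\subseteq 2^E$, which we may assume contains all singletons. Let $\pi^{opt}$ be a best policy that always stays in $\mathcal I$, and let $\mathrm{OPT}=f_{avg}(\pi^{opt})$.

**Definition 1 (Radius).** The constraint $\mathcal I$ has radius at most $r$, with center $N\in\mathcal I$, if $|I\setminus N|\le r$ for all $I\in\mathcal I$. Items in $N$ are *small* and the others are *large*. The center is part of the input.

Algorithms may evaluate $f$ and the marginals $\Delta$ defined below, and may sample from $p(\cdot\mid\psi)$. In our reductions, states have polynomial length and all three operations can be implemented in expected polynomial time. The value of an efficient policy can then be estimated by simulation. An NP-hard gap in OPT therefore rules out such policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

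### 2.3. Adaptive Submodularity and Pointwise Submodularity

For $S=\mathrm{dom}(\psi)$, let $\Delta(e\mid\psi)=\mathbb E[f(S\cup\{e\},\Phi)-f(S,\Phi)\mid\psi]$.

**Definition 2.** The utility $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *pointwise submodular* if $f(\cdot,\phi)$ is submodular for every $\phi$ in the support of $p$.

If $\pi$ selects $e_i$ after observing $\Psi_{i-1}$, the tower rule gives

$$f_{avg}(\pi)=\mathbb E f(\emptyset,\Phi)+\mathbb E\sum_i\Delta(e_i\mid\Psi_{i-1}).\tag{1}$$

Our reductions use two standard forms of secret sharing.

- *Threshold sharing* reveals a secret to every set of at least a given size, and reveals nothing to smaller sets (Shamir 1979).
- *Cover sharing* splits a secret into uniform additive shares, one for each edge of a hypergraph, and gives each vertex the shares of its edges. A vertex cover learns the secret and every other set learns nothing (Ito et al. 1987).

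## 3. Constraints of Radius $r$

### 3.1. Algorithm Design

We use three feasible candidate policies. Let $v=\max_{e}\Delta(e\mid\emptyset)^+$.

**Design of $\pi^1$.** If $v>0$, select an item with $\Delta(e\mid\emptyset)=v$. Thus $f_{avg}(\pi^1)\ge v$.

**Design of $\pi^2$.** Select each small item independently with probability $1/2$.

**Design of $\pi^3$.** Give each small item an independent Poisson process of rate one on $[0,\tau]$. At each arrival, select the item if its current marginal is positive. This is a continuous-time form of adaptive random greedy (Gotovos et al. 2015).

### 3.2. Performance Analysis

**Lemma 1.** *If $f$ is adaptive and pointwise submodular, then $\mathrm{OPT}\le r f_{avg}(\pi^1)+4f_{avg}(\pi^2)$.*

*Proof:* Let $S^*$ be the set selected by $\pi^{opt}$, and expand $f(S^*,\Phi)$ in the order of selection. Each large item has conditional expected gain at most $v$, so the large items contribute at most $rv$ in expectation.

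By pointwise submodularity, the gains of the small items can only increase when the large items are deleted from the sequence. Hence $\mathrm{OPT}\le rv+\mathbb E f(S^*\cap N,\Phi)$.

A uniformly random subset attains in expectation a quarter of the maximum of any non-negative submodular function (Feige et al. 2011). Apply this on $N$ for each realization. $\Box$

Without pointwise submodularity, the large items cannot be deleted in this way.

**Lemma 2.** *If $f$ is adaptive submodular, then $\tau\,\mathrm{OPT}\le r(e^\tau-1)f_{avg}(\pi^1)+e^\tau f_{avg}(\pi^3)$.*

*Proof:* Let $\pi_t$ be $\pi^3$ stopped at time $t$. Let $\Psi_t$ be its observation, and let $A_t=\{e\in N:\Delta(e\mid\Psi_t)>0\}$. Put $g(t)=f_{avg}(\pi_t)$ and $z(t)=f_{avg}(\pi_t@\pi^{opt})$. By (1) and adaptive submodularity,

$$z(t)-g(t)\le rv+\mathbb E\sum_{e\in A_t}\Delta(e\mid\Psi_t)=rv+g'(t).$$

We bound $z$ following Tang (2021a). If $\Psi^*$ is the final observation of $\pi^{opt}$, then

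$$z'(t)=\mathbb E\sum_{e\in A_t}\Delta(e\mid\Psi_t\cup\Psi^*).$$

By adaptive submodularity, this is at least the expected gain from adding all of $A_t$ after $\pi_t@\pi^{opt}$. Since $f\ge0$, that gain is at least $-z(t)$. Thus $z(t)\ge e^{-t}\mathrm{OPT}$.

It follows that $(e^t(g(t)+rv))'\ge\mathrm{OPT}$. Integrate over $[0,\tau]$ and use $g(0)\ge0$. $\Box$

**Theorem 1.** *Under a constraint of radius at most $r\ge1$, an adaptive submodular utility can be maximized with ratio $1/(r+\sqrt{2r}+3)$. If it is also pointwise submodular, the ratio $1/(r+4)$ is achievable.*

*Proof:* Choose between the two policies in the relevant lemma, with probabilities proportional to their coefficients. Lemma 1 gives $1/(r+4)$. With $\tau=\sqrt{2/r}$, Lemma 2 gives the reciprocal of

$$\frac{(r+1)e^\tau-r}{\tau}=r+\sqrt{2r}+\frac{2(e^\tau-1-\tau-\tau^2/2)}{\tau^3}+\frac{e^\tau-1}{\tau}.$$

The sum of the last two terms increases with $\tau$ and is below $3$ at $\tau=\sqrt2$. $\Box$

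### 3.3. Hardness

We reduce from Vertex Cover. The input is a graph with vertex set $V$ and at least one edge, together with a bound $K<|V|$.

Fix a positive rational $\gamma<1+\sqrt{2r+1}$ and put $X=r+\gamma$, so that $\gamma^2\le2X$. Let $q$ be a large constant. In this subsection, $o(1)$ refers to $q\to\infty$. Set

$$m=q^4,\qquad \delta=\gamma/m,\qquad c_0=\gamma q^3/X.$$

**Items and constraint.** Each vertex is a *key* item. There are also $q$ *scenarios*, each with its own $r$ large items and its own $m$ *pool* items. Every large item imposes two knapsack constraints.

- The first has budget $n$. The item itself costs $n$, and each item of another scenario costs $1$.
- The second has budget $|V|$. The item itself costs $|V|-K$, and each key costs $1$.

All other costs are zero. A large item thus excludes all other scenarios and allows at most $K$ keys. The keys and pool items together are feasible, so the radius is at most $r$.

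**States.** One scenario, chosen uniformly, is *true*. Each of its pool items is independently *bad* with probability $1/q$, and *good* otherwise.

- Every non-key item reveals which scenario is true.
- The keys hold a cover sharing of the true scenario.
- Each true pool item reveals its own label.
- The $r$ true large items hold a sharing of all the labels, with threshold $r$.

**Utility.** For every integer $j$, let $D(j)=(1-j/c_0)^+$ and $U(j)=q\sum_{i\ge j}D(i)$. The function $U$ is convex and non-increasing. With $B_j\sim\mathrm{Bin}(j,1/q)$, define

$$G_0(x,c)=\mathbb E\,U(c+B_{m-x}-q^3)-U(c),$$

$$G_1(x,c)=G_0(0,0)+x(1-c/c_0)-2c.$$

Suppose that $S$ contains $x$ true pool items, $c$ of which are bad, and $y$ true large items. Let $G=G_1$ if $y=r$, and $G=G_0$ otherwise. Let $B$ be the total number of bad items, and put $A=X(B/q^3-1)^++2\delta B$. Define

$$f(S,\phi)=A+y+\mathbf 1[S\text{ has a false large item}]+\delta\,\mathbf 1[S\text{ has a false pool item}]+\delta\,G(x,c).$$

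The true pool is worth almost $\gamma$ to a policy that holds the true large items. Without them, it is worth only about $\gamma^2/(2X)$.

**Lemma 3.** *For large $q$, the following hold.*

*(a) Adding a true pool item of unknown label increases $G_0$ by $D(c)$ in expectation.*

*(b) Adding a true pool item of either label does not increase $G_1-G_0$.*

*(c) $f\ge0$ and $\mathbb E f(\emptyset,\Phi)=o(1)$.*

*Proof:* Let $Z=c+B_{m-x-1}-q^3$. Since $U(j)-U(j+1)=qD(j)$, we have $G_0(x,c)=\mathbb EU(Z)-\mathbb ED(Z)-U(c)$. The increments are therefore as follows.

| | good item | bad item |
|---|---|---|
| $G_0$ | $\mathbb ED(Z)$ | $qD(c)-(q-1)\mathbb ED(Z)$ |
| $G_1$ | $1-c/c_0$ | $-1-(x+c+1)/c_0$ |

Averaging the first row proves (a).

For (b), note that $\mathbb EZ=c-(x+1)/q$ and $\mathrm{Var}\,Z\le q^3$. Hence $\mathbb ED(Z)\ge1-\mathbb EZ/c_0\ge 1-c/c_0$. Since $D$ is non-negative and $1/c_0$-Lipschitz,

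$$qD(c)-(q-1)\mathbb ED(Z)\ge-\frac{q\,\mathbb E|Z-c|}{c_0}\ge-\frac{x+1+q^{5/2}}{c_0}\ge-1-\frac{x+1}{c_0}.$$

For (c), Jensen's inequality gives $G_0\ge0$. When $y=r$,

$$r+\delta G_1\ge r+\gamma\min\{0,1-B/c_0\}-2\delta B\ge-A.$$

Also $\mathbb EA\le Xq^{-3/2}+2\gamma/q$. Finally, the second differences of $U$ are at most $q/c_0$, while $B_m-q^3$ has mean zero and variance at most $q^3$. Thus $G_0(0,0)\le q^4/(2c_0)$, and $\delta G_0(0,0)=o(1)$. $\Box$

**Lemma 4.** *The utility $f$ is adaptive submodular.*

*Proof:* Keys always have marginal zero. While only keys have been selected, every large item has marginal $1$ and every pool item has marginal $\delta$, whether or not the true scenario is known. In all other observations the true scenario is known. There are three cases.

- A false item keeps its initial marginal until another false item of the same kind is selected. Its marginal is zero afterwards.
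- A true pool item has marginal $\delta D(c)$ while $y<r$. Once $y=r$, its label is known, and its marginal is $\delta$ times the corresponding increment of $G_1$. Both increments are at most $D(c)$. All three expressions are non-increasing in $x$ and $c$.
- A true large item has marginal $1$ while $y<r-1$, and $1+\delta(G_1-G_0)$ when $y=r-1$. The difference $G_1-G_0$ starts at zero and never increases, by Lemma 3(b). $\Box$

We can now prove the separation.

**Theorem 2.** *Fix $r\ge1$ and $\eta>0$. For adaptive submodular utilities under constraints of radius at most $r$, it is NP-hard to approximate OPT within a factor $r+1+\sqrt{2r+1}-\eta$. If the utility is also pointwise submodular, a factor $r-\eta$ is NP-hard for $r\ge2$.*

*Proof:* Suppose there is a vertex cover of size at most $K$. Select it, then the true large items, and then all good items of the true pool. This policy is feasible and has value at least $r+\gamma(1-1/q)=X-o(1)$.

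Suppose there is no such cover, and consider any feasible policy. If it selects a cover before its first non-key item, it can never select a large item. Otherwise, its first non-key item is true with probability $1/q$. In that event, its marginals sum to at most $X+2$. If that item is false, all true large items are excluded.

It remains to bound the runs in which true large items are excluded. False pool items contribute at most $\delta$. False large items and true pool items exclude each other, so the first such selection commits the policy to one kind.

The false large items contribute at most $1$. In the true pool, each value of $c$ lasts for at most $q$ selections in expectation. The true pool therefore contributes at most

$$\delta q\sum_{c\ge0}D(c)\le\delta q\Big(\frac{c_0}2+1\Big)=\frac{\gamma^2}{2X}+o(1)\le1+o(1).$$

By (1) and Lemma 3(c), $\mathrm{OPT}\le1+o(1)$. Choose $\gamma$ close to $1+\sqrt{2r+1}$, and then choose $q$ large. Apart from the cover sharing, the random part of the instance has constant size, so the operations of Section 2.2 are efficient.

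For the second claim, delete the pools and use $f=y+\mathbf 1[S\text{ has a false large item}]$. This utility has both submodularity properties, and the two cases give values $r$ and at most $1+o(1)$. $\Box$

*Remark:* Since $1+\sqrt{2r+1}>4$ for $r\ge5$, Theorems 1 and 2 separate the two classes for all such $r$. As $r\to\infty$, the additive term $3$ in Theorem 1 can be replaced by $4/3+o(1)$. The upper and lower factors without pointwise submodularity then differ by only $1/3+o(1)$.

## 4. Cardinality Constraint

We now show that pointwise submodularity does not improve on $1/e$. It suffices to treat the unconstrained problem, which has cardinality bound $n$ and radius zero.

We use the following result of Dinur et al. (2005), stated in this form in Guruswami and Lee (2015, Theorem 5). For every $\gamma>0$, it is NP-hard to distinguish hypergraphs with a vertex cover of size at most $\gamma n$ from those in which every vertex cover has size at least $(1-\gamma)n$.

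### 4.1. Instance Design

The items are the $n$ vertices, and asymptotic notation now refers to $n\to\infty$. Let $\lambda=\lceil\log_2n\rceil$ and

$$J=\lambda^3,\qquad\theta=\lambda^4,\qquad W=\lfloor n/\lambda^2\rfloor,\qquad\varepsilon=\theta/n,$$

$$H=\sum_{j\le J}1/j,\qquad\Theta=\theta\sum_{j\le J}j,\qquad n_0=n-\lceil n/\lambda\rceil.$$

**Hidden layout.** The layout $\omega$ is drawn as follows.

1. Place the items in slots $1,\dots,n$ in uniformly random order. We identify a slot with its item.
2. Draw independent Poisson variables $K_1,\dots,K_J$ of mean $\theta$, conditioned on $Z=\sum_jjK_j\le n-W$. Put $\ell=n-W-Z$.
3. The first $\ell$ slots form the *path*, and the next $W$ form the *tail* $T$. Cut the last $Z$ slots into groups called *clocks*, with $K_j$ clocks of size $j$.
4. Mark each slot independently with probability $\varepsilon$. A path slot is *bad* if it is marked, and *good* otherwise.
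5. Independently choose a uniform $J$-subset $R\subseteq E$. Add a virtual good slot $0$, which counts as selected exactly when all of $R$ is selected.

The *front* $t=t(S)$ is the first unselected good slot, or $n+1$ if there is none. Let $b(S)$ count the slots in $1,\dots,t-1$ that are not good path slots. Put $V(S)=|S|+b(S)$. We call $S$ *live* if $V(S)<n_0$, and *dead* otherwise. If $t=n+1$ then $V(S)\ge n$, so a live set has $t\le\ell$.

**Observations.** A dead set reveals $\omega$. A live set $S$ reveals exactly the following *view*:

- the clocks contained in $S$;
- the front $t$, and the items and marks in slots $1,\dots,t$;
- the set $R$, if $S$ is a vertex cover or $R\subseteq S$.

**Utility.** For $-W<i\le\ell$, scan the good slots at positions at most $i$ backwards, including slot $0$. If the first unselected one is the $j$-th scanned, put $h_i(S)=1-1/j$. If there is none, put $h_i(S)=1$.

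Let $A_i(S)$ be $1/(\varepsilon W)$ times the number of selected marked slots in $(i,i+W]$. Define

$$w(S)=\sum_{\text{clocks }C\subseteq S}\frac1{\theta|C|},\qquad w^*=w(E),\qquad\xi=w^*-H,\qquad\Lambda=12(w^*+32H).$$

Let $\chi(z)=2^{z-n_0}$ for integers $z\le n_0$, and $\chi(z)=1+z-n_0$ for $z>n_0$. Let $g(S)$ count the selected good slots in $1,\dots,\ell$. Set

$$P(S)=\sum_ih_i(S)A_i(S)+\frac{\xi\,g(S)+w^*\mathbf 1[R\subseteq S]}{1-\varepsilon},$$

$$Q(S)=\sum_{j\le J}\frac{W+\Theta-1}{j(j+1)}\cdot\frac{\binom{|S\cap T|}{j+1}}{\binom W{j+1}}+\frac{|S\cap T|}{W}\Big((W+\Theta)\xi+J-\frac{W-1}2\Big),$$

$$\Gamma(S)=\frac{|S|\,\mathbf 1[R\subseteq S]}{\lambda}+\frac{|S|^2}{\lambda n},$$

$$f(S,\omega)=C(\omega)+|S|-P(S)-Q(S)-\Gamma(S)-\Lambda\chi(V(S)).$$

With $B$ denoting the number of marked slots, the offset is

$$C(\omega)=2W+B+\Theta+J+3n|\xi|+\sum_i(A_i(E)-1)^++\Gamma(E)+2w^*+\Lambda\chi(V(E)).$$

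The leading part of $f$ is $|S|-\sum_ih_iA_i$. On a random set of density $s$, this is about $-n(1-s)\ln(1-s)\le n/e$. A policy that learns $R$ can instead follow the front, skip the bad slots, and obtain about $n$.

The other terms enforce adaptive submodularity. The expected penalty for an unknown item is about $-\ln(1-s)$, where $s$ is the selected density beyond the front. This density can fall when the front moves. The variable $\xi$ corrects for this. It is typically $o(1)$, but its posterior mean is about $w(S)+\ln(1-s)$, so the total penalty becomes the monotone quantity $w(S)$. The term $Q$ cancels boundary effects, $\Gamma$ absorbs errors, and $\Lambda\chi$ covers the transition to dead sets.

### 4.2. Performance Analysis

**Lemma 5.** *There are states of polynomial length such that the states of $S$ determine its view, and the posterior of $\omega$ is the prior conditioned on that view.*

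*Proof:* We first build an *envelope* with a message and a hidden non-empty access set $F$. Choose a uniform linear map $\mathbb F_2^E\to\mathbb F_2^n$ with kernel $\{0,\mathbf 1_F\}$. Choose uniform pads, one per item, subject to the pads in $F$ summing to the message. Give each item its pad and the image of its unit vector.

If $F\not\subseteq S$, then $S$ sees a uniform linearly independent tuple and independent uniform pads. If $F\subseteq S$, it recovers $F$ as the unique dependency and reads the message. The distribution of what it sees then depends on nothing else. An *empty* envelope uses an injective map and unconstrained pads, and never opens.

Draw independent uniform pads $y_1,\dots,y_n$, and put $y_0=0$. The states consist of the following parts, each with fresh randomness.

- There are $n$ envelopes for the clocks. The clocks are the access sets of uniformly chosen distinct envelopes, and the rest are empty.
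- There is one envelope for each slot $i$, which is empty if $i>\ell$. Otherwise, its access set consists of $R$ and the good items before $i$. It contains $R$ and the item and mark of slot $i$. If $i$ is the $j$-th bad slot, it also contains $y_j$.
- One envelope contains $\omega$. Its access set consists of $R$ and all good items.
- For each $0\le j\le n$, the string $\omega\oplus y_j$ is shared with threshold $\max\{n_0-j,1\}$.
- There is a cover sharing of $R$.

A dead set recovers $\omega$ from the third or fourth part. For a live set, the opened envelopes and the cover sharing give exactly its view, together with independent randomness. Each threshold sharing is either below its threshold or masked by an unknown pad. $\Box$

Since $E$ is dead, $\omega$ is determined by the realization. Hence $f$ is a utility in the sense of Section 2.1.

**Lemma 6.** *The utility $f$ is non-negative and pointwise submodular. Moreover, $f(S,\omega)\ge|S|-\sum_ih_i(S)A_i(S)$ and $\mathbb E\,C=o(n)$.*

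*Proof:* Call $\mathbf 1[F\subseteq S]$ a monomial. Monomials are supermodular, and products of monomials are monomials. If there are $d$ good slots in $1,\dots,i$, where $i\ge0$, then

$$h_i=\sum_{j=1}^d\frac{\mathbf 1[\text{the last }j\text{ of them are selected}]}{j(j+1)}+\frac{\mathbf 1[\text{all of them and }R\text{ are selected}]}{d+1}.\tag{2}$$

So $P$, $Q$ and $\Gamma$ are non-negative combinations of monomials plus modular terms. The function $V$ is a sum of monomials and $\chi$ is convex and increasing, so $\chi(V)$ is also supermodular.

An unselected good slot has $h_i=0$. Hence $\sum_ih_iA_i\le|S|+W+B+\sum_i(A_i(E)-1)^+$. The remaining terms of $C$ dominate all the other subtracted terms. This proves both lower bounds on $f$.

Variance bounds give $\mathbb E(A_i(E)-1)^+\le(\varepsilon W)^{-1/2}=O(1/\lambda)$ and $\mathbb E|\xi|=O(\theta^{-1/2})$. Also $\chi(V(E))\le2+n/\lambda+B+W+Z$. Thus $\mathbb E\,C=O(nH/\lambda)=o(n)$. $\Box$

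For the next two lemmas, fix a live observation $\psi$ with domain $S$ and front $t$. Write $w=w(S)$, and let $\mathbb E$ denote posterior expectation. We use the following notation.

- The *free* slots are $t+1,\dots,\ell+W$. Of these, $u=\ell-t$ are on the path.
- $k_j$ is the number of unrevealed clocks of size $j$.
- $M$ is the number of unselected items outside slots $1,\dots,t$. It satisfies $M\ge n-V(S)-1\ge n/\lambda$.
- For such an item $e$, put $\mathbb E^\circ[Y]=\mathbb E[Y\cdot\mathbf 1[e\text{ occupies a prescribed free slot}]]$. By symmetry, $\mathbb E^\circ[1]\le1/M$.
- $a_j$ indicates that $j$ prescribed free slots are all selected. Under $\mathbb E^\circ$, these slots differ from that of $e$.

Given $k=(k_j)$, the free slots are exchangeable, so it does not matter which ones are prescribed. Marks beyond $t$ remain independent of everything else.

A quantity is *negligible* if it is smaller than every inverse polynomial in $n$, and $\approx$ denotes equality up to a negligible term. All our quantities are polynomially bounded, and all estimates are uniform in $\psi$.

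**Lemma 7.** *(a) Except with negligible probability, $k_j\le8\theta$ for all $j$, and $u\ge2J$. For any unselected $e$, the probability that $J$ prescribed free slots all lie in $S\cup\{e\}$ is negligible.*

*(b) Let $Y=u+W+\Theta$. For $j\le J$,*

$$\mathbb E[k_j/\theta]\approx\mathbb E[1-a_j],\qquad\mathbb E^\circ[Yk_j/\theta]\approx\mathbb E^\circ[(Y-j)(1-a_j)],\qquad\mathbb E^\circ[Y]\approx1.$$

*Proof:* The revealed clocks of size $j$ can be assigned to the $K_j$ groups in $K_j!/k_j!$ ways. The posterior weight of a vector $k$ together with an arrangement of the remaining items is therefore proportional to $\prod_j\theta^{k_j}/k_j!$. The only restrictions are that $u\ge0$ and that no unrevealed clock is fully selected.

Suppose that $u\ge j$ and that $j$ prescribed free slots are not all selected. Turn these slots into a new clock. This gives a bijection onto the configurations in which $k_j$ is larger by one. It lowers $u$ by $j$ and multiplies the weight by $\theta/(k_j+1)$.

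It follows that $\Pr[k_j=i]\le\theta^i/i!$, so the event $k_j>8\theta$ is negligible. When all $k_j\le8\theta$, at least $M-8\Theta-1\ge n/(2\lambda)$ free slots lie outside $S\cup\{e\}$. Then $u\ge2J$, and the probability in (a) is at most $(1-1/(2\lambda))^J$. This proves (a).

The bijection gives the first two identities in (b) exactly, with a factor $\mathbf 1[u\ge j]$ on the right. A clock containing $e$ is never fully selected, so the bijection also gives

$$\Pr[e\text{ lies in a clock of size }j]=j\theta\,\mathbb E^\circ[\mathbf 1[u\ge j]].$$

Sum over $j$, and add $\Pr[e\text{ is in a free slot}]=\mathbb E^\circ[u+W]$. This gives the third identity. By (a), the indicators may be dropped. $\Box$

These are versions of the standard size-bias identity for Poisson variables. Since $\xi=w+\sum_{j\le J}(k_j/\theta-1)/j$, they imply

$$\mathbb E\Big[\xi+\sum_{j\le J}\frac{a_j}j\Big]\approx w,\qquad\mathbb E^\circ\Big[Y\xi+J+\sum_{j\le J}\frac{(Y-j)a_j}j\Big]\approx w.\tag{3}$$

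We divide the unselected items into four types. An item is *exposed* if it is in a bad slot before $t$. It is the *front item* if it is in slot $t\ge1$. It is the *gate item* if $R$ is known and it is the only unselected member of $R$. Every other unselected item is *ordinary*.

**Lemma 8.** *Up to an error of $o(n^{-3/2})$, adding $e$ increases $P+Q$ in posterior expectation by*

$$\begin{cases}w&\text{if }e\text{ is ordinary},\\ w/(1-\varepsilon)&\text{if }e\text{ is the front item},\\ 1/\varepsilon&\text{if }e\text{ is exposed},\\ w+(w+H)/(1-\varepsilon)+O(J/M)&\text{if }e\text{ is the gate item}.\end{cases}$$

*Proof:* For $i<t$ we have $h_i=1$. For $i\ge t$, only the monomials of (2) that lie entirely after $t$ can be non-zero before the front moves. By Lemma 7(a), terms requiring more than $J$ selected free slots are negligible.

*Ordinary item.* The probability that $e$ completes an unknown $R$ is at most $2(1-1/\lambda)^J$. We may therefore assume that the front does not move.

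The terms $h_iA_i$ with $i<t$ contribute $\frac{1+\dots+(W-1)}{W}\mathbb E^\circ[1]=\frac{W-1}2\mathbb E^\circ[1]$.

Now consider $i>t$. The $j$-th good slot after $t$ is at distance at least $j$, and at mean distance $j/(1-\varepsilon)$. So, given $u\ge J$, the expected number of $i\in(t,\ell]$ with at least $j$ good slots in $(t,i]$ is $u+1-j-O(\varepsilon J)$.

Each such $i$ supplies monomials of degree $j+1$ with total expected coefficient $1/(j(j+1))$. The item $e$ can occupy any of their $j+1$ positions. These terms thus contribute $\sum_j\mathbb E^\circ[(u+1-j)a_j]/j$, with error $O(\varepsilon JH/M)=o(n^{-3/2})$.

The term $\xi g/(1-\varepsilon)$ contributes $\mathbb E^\circ[u\xi]$. The term $Q$ contributes

$$\mathbb E^\circ\Big[(W+\Theta-1)\sum_j\frac{a_j}j+(W+\Theta)\xi+J-\frac{W-1}2\Big].$$

The sum of these contributions is the second expression in (3).

*Front item.* Suppose $(t,i]$ has exactly $j-1$ good slots. Then $h_i$ rises by $1/j$ if they are all selected, and is unchanged otherwise. Averaging $A_i$ over the marks requires one further free slot to be selected, which gives the factor $a_j$.

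Up to a negligible error, the expected number of such $i\ge t$ is $1/(1-\varepsilon)$. The total is $\mathbb E[\xi+\sum_ja_j/j]/(1-\varepsilon)$, and (3) applies.

*Exposed item.* Exactly $W$ terms change. Each has $h_i=1$ and rises by $1/(\varepsilon W)$.

*Gate item.* First add $e$ while holding slot $0$ unselected. Since $R$ is independent of the rest of the layout, this contributes $w$, as for an ordinary item.

Then select slot $0$. As for the front item, this contributes $\mathbb E[w^*+\sum_ja_j/j]/(1-\varepsilon)$, except that $a_j$ now refers to $S\cup\{e\}$. That changes $\mathbb E a_j$ by at most $j/M$. Apply (3) with $w^*=\xi+H$. $\Box$

**Lemma 9.** *For large $n$, the utility $f$ is adaptive submodular.*

*Proof:* Let $\psi\subsetneq\psi'$ and $e\notin\mathrm{dom}(\psi')$. If $\psi$ is dead, then $\omega$ is known and Lemma 6 applies. Assume that $\psi$ is live. We show that the total expected increment of the subtracted terms is at least as large at $\psi'$ as at $\psi$.

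The expected increment of $\Gamma$ grows by at least $2/(\lambda n)$, less a negligible amount. This absorbs all errors of order $o(n^{-3/2})$. If $e$ is the gate item at $\psi$, the increment grows by at least $1/\lambda$, which also absorbs the error $O(J/M)$.

Let $\nu(\psi)$ be the expected increment of $\Lambda\chi(V)$, and put $\Lambda_0=12(w+32H)$. We claim that, up to a negligible error in the upper bound,

$$\Lambda_0\chi(V(S))\le\nu(\psi)\le\tfrac32\Lambda_0\chi(V(S)).\tag{4}$$

The lower bound holds because $\Lambda\ge\Lambda_0$ and $V$ rises by at least one.

For the upper bound, the following statements hold except with negligible probability. By Lemma 7(a), $w^*\le w+8H$, so $\Lambda\le\frac54\Lambda_0$. The $2J$ slots after $t$ include $J$ good ones, which do not all lie in $S\cup\{e\}$. Hence $b$ rises by at most the number $L$ of marks in these $2J$ slots. Now (4) follows from $\chi(z)\le2^{z-n_0}$ and $\mathbb E[2^{L+1}-1]=2(1+\varepsilon)^{2J}-1=1+o(1)$.

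*Case 1: $\psi'$ is live.* The value $\chi(V)$ at least doubles and $\Lambda_0$ does not decrease. By (4), $\nu$ does not decrease, up to a negligible error.

An unselected item that is not ordinary keeps its type. Each expression in Lemma 8 is non-decreasing in $w$, and $w$ does not decrease. Each expression is also at least $w$, because $w\le n/\theta=1/\varepsilon$. So the expected increment of $P+Q$ does not decrease, apart from the errors already absorbed.

*Case 2: $\psi'$ is dead.* Now $\nu(\psi')=\Lambda\ge\Lambda_0$, while $\chi(V(S))\le1/2$. By (4), $\nu$ grows by at least $\Lambda_0/4=3w+96H$, up to a negligible error.

If $e$ is exposed at $\psi$, its increment of $P+Q$ is already known exactly, and supermodularity prevents a decrease. Otherwise, the expected increment at $\psi$ is at most $3w+2H+1$ by Lemma 8. Since $\xi\ge-H$, every increment of $P+Q$ is at least $-2H-1$. The decrease is thus at most $3w+4H+2$, which is less than the growth of $\nu$. $\Box$

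**Theorem 3.** *For every $\eta>0$, it is NP-hard to approximate OPT with ratio $1/e+\eta$, even when there is no constraint and the utility is both adaptive submodular and pointwise submodular.*

*Proof:* Fix a small $\gamma<1/e$. By Lemmas 6 and 9, the instance has the required properties.

*There is a cover of size at most $\gamma n$.* Select the cover, then $R$, and then the front item repeatedly. Stop as soon as the set is dead. The final set has $|S|\ge n_0-B-W-Z$, whose expectation is $n-o(n)$.

All selected marked items lie in the cover or in $R$, and these sets are independent of the marks. Each such item adds at most $1/\varepsilon$ to $\sum_ih_iA_i$, so this sum has expectation at most $\gamma n+J$. By Lemma 6, $\mathrm{OPT}\ge(1-\gamma-o(1))n$.

*Every cover has size at least $(1-\gamma)n$.* Consider any policy, and extend its selection order arbitrarily after it stops. Let $S_i$ be its first $i$ items, and put $i_0=\lfloor(1-1/e)n\rfloor$.

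While $i\le i_0$ and $R\not\subseteq S_i$, the view consists only of the clocks inside $S_i$. Condition also on the clock counts, the slots occupied by $R$, and the slots already selected. The unselected items are still uniformly arranged. Hence the policy visits the slots in uniformly random order, and it completes $R$ by step $i_0$ with probability at most $(1-1/e)^J$.

For a uniform set of $i\le i_0$ slots, $w$ has mean

$$\sum_{j\le J}\frac1j\binom ij\Big/\binom nj+o(1)=-\ln(1-i/n)+o(1).$$

Its variance is $O(1/\theta)$, because completions of disjoint clocks are negatively correlated given the clock counts.

By Lemma 8, the marginal at such a step is at most $1-w(S_i)+o(1)$. By Lemma 9, all later marginals are at most $1-w(S_{i_0})+o(1)$, whose positive part has expectation $o(1)$. On the negligible exceptional event, marginals are at most $1+o(1)$. Summing positive parts in (1) gives

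$$\mathrm{OPT}\le\mathbb E\,C+n\int_0^{1-1/e}(1+\ln(1-s))\,ds+o(n)=\frac ne+o(n).$$

For small $\gamma$, the two cases give the claimed gap.

*Implementation.* Views and values of $f$ are computed by decoding the states. Given a live view, consider the configurations whose unrevealed clocks hold $y$ selected and $z$ unselected items. Their total posterior weight is an explicit product of factorial terms times the coefficient of $\alpha^y\beta^z$ in

$$\exp\Big(\theta\sum_{j\le J}\big((\alpha+\beta)^j-\alpha^j\big)\Big).$$

Dynamic programming computes these coefficients and the conditional means of $w^*$, and it samples the clocks. Given the clocks, the free items are uniformly ordered and independently marked. Each marginal is then a sum of polynomially many explicit terms, after conditioning on the new front and the number of marks it passes. The remaining parts of the states are sampled by linear algebra. $\Box$

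*Remark:* Tang (2021a) attains $1/e$ under a cardinality constraint without pointwise submodularity. By Theorem 3, the threshold is therefore exactly $1/e$ for both classes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our utility depends on the states of unselected items, as the model allows. We do not know whether the theorem extends to utilities that depend only on the selected states.
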